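\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{\bf Over-Flexibility and Minimax Bounds for Skew Normal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skew normal mixtures with very different components can have almost the same density. We quantify this over-flexibility on the real line. For an absolute constant $C_*$, two different mixtures with $p$ and $q$ components can share $4(p+q)-C_*$ moments. Up to the constant, this is one moment for every parameter, and twice what normal mixtures allow. Consider at most $p\ge2$ components with arbitrary weights, with locations and variances in compact intervals, and with shapes in an interval around zero. The minimax Wasserstein rate for the distribution of locations and variances is shown to be $n^{-1/(2r_p)}$, where $r_p$ is rational and $\max\{6p-4,\,8p-C_*\}\le r_p\le48p^3$. The exact value of $r_p$ remains open. If the shapes have one sign and are bounded away from zero, the exponent is exactly $4p-2$, as for normal mixtures. For weights bounded below, we also find the exact exponent at every fixed truth with nonsingular information, for any number of surplus components.
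\end{abstract}

\section{Introduction}

Mixtures of skew normal (SN) distributions are a standard model for populations whose groups are asymmetric. Likelihood methods for them were developed by Lin {\em et al.} (2007) and Basso {\em et al.} (2010), and Bayesian methods by Fr\"uhwirth-Schnatter and Pyne (2010). The kernel, due to Azzalini (1985), is
\begin{equation}\label{sn}
f_{SN}(x;\mu,\sigma^2,\lambda)=\frac2\sigma\,\phi\Big(\frac{x-\mu}\sigma\Big)\Phi\Big(\lambda\frac{x-\mu}\sigma\Big),
\end{equation}
where $\phi$ and $\Phi$ denote the standard normal density and distribution function. A mixing distribution $\Psi$ with $p$ atoms gives the density
\begin{equation}\label{mix}
f(x;\Psi)=\sum_{j=1}^p\pi_jf_{SN}(x;\mu_j,\sigma_j^2,\lambda_j).
\end{equation}

Jin {\em et al.} (2016) studied the consistency of a penalized maximum likelihood estimator of $\Psi$. In one of their simulations, with 1000 observations, two fits had nearly equal densities and likelihoods. Yet their components had different locations and were skewed in opposite directions. They called this {\em over-flexibility}. Consistency does not say how severe it can be, or whether another estimator would avoid it. These are questions about the minimax rate.

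For normal mixtures that rate is known. With a known common variance it is $n^{-1/(4p-2)}$ (Heinrich and Kahn 2018; Wu and Yang 2020; see also Chen 1995). With free variances it is $n^{-1/(8p-4)}$; see Hardt and Price (2015) for $p=2$, and Nguyen {\em et al.} (2026) and arXiv:2612.49006 for general $p$. Behind this rate is a count of sign changes. A combination of $m$ normal densities has at most $2m-2$ of them (Kalai {\em et al.} 2010), so each component can hide only two moments, although it has three parameters including its weight. Zhang and Zhang (2026) used the same count to settle a conjecture of Ho and Nguyen (2016) on the rate at a fixed over-fitted truth.

Less is known for SN mixtures. For one component, the location is estimated at rate $n^{-1/6}$ when $\lambda=0$ (Chiogna 2005). Ho and Nguyen (2019) identified the mixtures with singular Fisher information. They also bounded the rate at a fixed over-fitted truth through polynomial systems, which they analysed for a small number of surplus components. The method of Belkin and Sinha (2015) for polynomial families gives no explicit exponent. We are not aware of earlier work on the worst-case exponent for general $p$.

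The rate $n^{-1/6}$ suggests that an SN component can hide three moments. In this paper we prove that it can hide four, as many as it has parameters, apart from a bounded total loss. Consequently, accuracy $\varepsilon$ for the locations requires of order $\varepsilon^{-(16p-2C_*)}$ observations or more, against $\varepsilon^{-(8p-4)}$ for normal mixtures. This holds for every estimator. We complement it with a moment estimator whose exponent is polynomial in $p$. We also show that the doubling disappears when the shapes are kept to one side of zero and away from it.

Section~2 fixes the loss and states four lemmas. Section~3 gives the results on moments, on minimax rates and on rates at a fixed truth. Section~4 lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Parameter space and loss}

We use the coordinates $\theta=(\mu,v,a)$, where $v=\sigma^2$ and $a=\sigma\lambda/\sqrt{1+\lambda^2}$. Then (\ref{sn}) is the density of
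\begin{equation}\label{rep}
\mu+a|U_0|+\sqrt{v-a^2}\,U_1
\end{equation}
for independent standard normal $U_0,U_1$. The values $\lambda=\pm\infty$ are allowed. The moment generating function is
\begin{equation}\label{mgf}
M_\theta(t)=2e^{Q(t)}\Phi(at)=e^{Q(t)}\{1+bJ(at)\},
\end{equation}
where $Q(t)=\mu t+vt^2/2$, $b=\sqrt{2/\pi}$ and $J(z)=\int_0^ze^{-y^2/2}dy$.

Formula (\ref{mgf}) defines an entire function for every $\theta\in\R^3$, even if $v<0$. A {\em combination} of length $m$ is a sum $F=\sum_{j=1}^mc_jM_{\theta_j}$ with real weights $c_j$ and $\theta_j\in\R^3$. We write $[F]_k$ for its coefficient of $t^k$, and set $[F]_k=0$ for $k<0$. The map
\begin{equation}\label{shrink}
(\mu,v,a)\mapsto(\mu_0+s\mu,\ v_0+s^2v,\ sa)
\end{equation}
turns $F(t)$ into $e^{\mu_0t+v_0t^2/2}F(st)$. For $v_0>0$ and small $s>0$ it makes all parameters admissible. Hence a combination with $F=O(t^{N+1})$ yields two SN mixtures with the same first $N$ moments, namely its normalized positive and negative parts.

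The equal mixture of $SN(\mu,\sigma^2,\lambda)$ and $SN(\mu,\sigma^2,-\lambda)$ is $N(\mu,\sigma^2)$, so the shapes are not always identifiable. The marginal distribution of $(\mu,v)$ under $\Psi$ is always identifiable, by (\ref{mgf}) and Lemma~\ref{indep} below. Our loss $W(\Psi,\Psi^*)$ is therefore the $1$-Wasserstein distance between the $(\mu,v)$-marginals. The Hellinger distance between the two mixture densities is denoted by $h(\Psi,\Psi^*)$.

Let $\Theta$ be the set on which $\mu$ lies in a compact interval, $v$ lies in a compact subinterval of $(0,\infty)$, and $\lambda$ lies in a closed interval $\Lambda\subseteq[-\infty,\infty]$. All three intervals have nonempty interior. Let $\Gamma_p$ be the set of mixing distributions on $\Theta$ with at most $p$ atoms. For $n$ independent observations from (\ref{mix}), the minimax risk is
$$
\mathfrak M_n=\inf_{\hat\Psi}\ \sup_{\Psi\in\Gamma_p}E_\Psi W(\hat\Psi,\Psi).
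$$

\subsection{Technical lemmas}

The formal series
$$
\hat J(z)=-e^{-z^2/2}\sum_{k\ge0}(-1)^k(2k-1)!!\,z^{-2k-1}
$$
is odd and has the same derivative as $J$.

\begin{lem}\label{indep}
The functions $e^{P(z)}$ and $e^{P(z)}J(\gamma z)$, with $P\in\R z+\R z^2$ and $\gamma>0$, are linearly independent over the rational functions. The same is true with $\hat J$ in place of $J$, when the $e^P$ are regarded as independent symbols over the Laurent series in $1/z$.
\end{lem}

An {\em arc} is a family whose weights and parameters are real analytic functions of $s$ near $0$. We let $s\downarrow0$.

\begin{lem}\label{hell}
Each point $(\mu_0,v_0,0)$ with $v_0>0$ has a neighbourhood with the following property. If the atoms of an arc $(\Psi_s,\Psi_s^*)$ lie in it, and every moment of the two mixtures differs by $O(s^\beta)$ for an integer $\beta\ge1$, then $h(\Psi_s,\Psi_s^*)=O(s^\beta)$.
\end{lem}

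The next lemma is the source of the fourth moment. Modulo dilation $M_\theta$ has two parameters, so one expects to cancel only two consecutive coefficients. At high order, a third can be brought close to any small prescribed value.

\begin{lem}\label{block}
There are positive constants $\alpha,K,C_0$ with the following property. Let $0<|\xi|\le1$. For every sufficiently large $N$ there is $\theta\in\R^3$, with $a>0$ and $N\le\mu\le2N$, such that $[M_\theta]_N$ is nonzero with a prescribed sign and the ratios $g_l=[M_\theta]_{N+l}/[M_\theta]_N$ satisfy
\begin{gather*}
|g_l|\le C_02^{|l|}\quad(l\in\Z),\\
|g_1|+|g_2|+|g_3-\xi|\le\xi^2,\qquad |g_{-1}-\alpha|+|g_4+K|\le C_0|\xi|.
\end{gather*}
\end{lem}

The last lemma gives the upper bounds. Put $Z_m=2m^2+m-1$. For a combination with $\sum c_j=0$, let $W(F)$ be the supremum of $\sum_jc_jg(\mu_j,v_j)$ over $1$-Lipschitz functions $g$. For the difference of two mixtures this is the loss $W$.

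\begin{lem}\label{stab}
Let $F$ be an arc of combinations of length $m\ge2$ with $\sum c_j=0$. Suppose that $[F]_k=O(s^\beta)$ for all $k\le Z_m$, where $\beta\ge1$ is an integer. Then:
\begin{itemize}
\item[(a)] $[F]_k=O(s^\beta)$ for every $k$;
\item[(b)] $W(F)=O(s^\kappa)$ for every $\kappa<\beta/\{(2m+1)Z_m+1\}$;
\item[(c)] $W(F)=O(s^{\beta/(2m-2)})$ if $a_j>0$ at $s=0$ for all $j$.
\end{itemize}
\end{lem}

\textit{Remark}. Lemma~\ref{block} rests on saddle point asymptotics of Plancherel--Rotach type (Szeg\H{o} 1975). In Lemma~\ref{stab}, bounding multiplicities by a Wronskian is classical (Voorhoeve and van der Poorten 1975). Following a valuation as the scale varies is a device from non-archimedean differential equations (Kedlaya 2010).

\section{Rates of Convergence for Skew Normal Mixtures}

\subsection{Moment matching}

\begin{thm}\label{thm1}
There is an absolute constant $C_*$ for which the following statements hold.
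\begin{itemize}
\item[(i)] For all $p\ge q\ge1$ there are mixing distributions $\Psi$ and $\Psi^*$, with $p$ and $q$ atoms and different location marginals, whose mixtures have the same moments up to order $4(p+q)-C_*$. One component of $\Psi^*$ and at most $C_*$ components of $\Psi$ are normal. The signs of all other shapes can be prescribed.
\item[(ii)] For every $p\ge2$ there are two mixtures with at most $p$ components, different location marginals, and the same moments up to order $6p-5$.
\item[(iii)] Mixtures with $p$ and $q$ components that have the same moments up to order $Z_{p+q}$ have the same density.
\end{itemize}
\end{thm}

Different normal mixtures share at most $2(p+q)-3$ moments, so (i) doubles the leading term. It includes pairs in which every skewed component of one mixture leans to the right and every skewed component of the other leans to the left. With $q=1$, it gives a non-normal mixture that shares $4p+4-C_*$ moments with a normal distribution.

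\textit{Remark}. Part (i) reaches the dimension count up to the constant. A pair of mixtures has $4(p+q)-2$ parameters, and the three-parameter group (\ref{shrink}) preserves equality of moments. So at most $4(p+q)-5$ moment equations can hold with linearly independent gradients at a pair with different location marginals.

\subsection{Minimax rate when the shapes may vanish}

\begin{thm}\label{thm2}
For each $p\ge2$ there is a rational number $r_p$, depending only on $p$, such that
$$
\mathfrak M_n\asymp n^{-1/(2r_p)}
$$
whenever $0$ is interior to $\Lambda$. The implied constants depend on $p$ and $\Theta$. Moreover,
\begin{equation}\label{rp}
\max\{6p-4,\ 8p-C_*\}\le r_p\le48p^3 .
\end{equation}
The rate is attained by minimizing over $\Gamma_p$ the largest discrepancy between the first $8p^2+2p-1$ sample and model moments.
\end{thm}

Since $6p-4>4p-2$, SN mixtures are strictly harder than normal mixtures for every $p\ge2$. With two components no estimator converges uniformly faster than $n^{-1/16}$, while the normal rate is $n^{-1/12}$. The existence of a power rate comes from a semialgebraic argument in the spirit of Belkin and Sinha (2015). The new content is (\ref{rp}).

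\subsection{Minimax rate when the shapes are bounded away from zero}

\begin{thm}\label{thm3}
If $p\ge2$ and the closed interval $\Lambda$ does not contain $0$, then $\mathfrak M_n\asymp n^{-1/(8p-4)}$. The estimator of Theorem~\ref{thm2} attains this rate.
\end{thm}

Here $\Lambda$ may be unbounded. Thus, for the loss $W$, unknown shapes and even infinite shapes do not change the normal rate, provided that they stay on one side of zero and away from it.

\subsection{Rate at a fixed truth when $p>p_0$}

Let $\Psi_0$ have $p_0<p$ distinct atoms $\theta_{0k}$ with finite shapes, and put $m=p-p_0+1$. Call $\Psi_0$ {\em regular} if every $a_{0k}$ is nonzero and the pairs $(\mu_{0k},v_{0k}-a_{0k}^2)$ are distinct. By Ho and Nguyen (2019, Lemma 4.1), these are the points at which the $p_0$-component model has nonsingular information. Let $\mathcal O(c_0)$ be the set of mixing distributions with at most $p$ atoms, each of weight at least $c_0>0$. Let $\bar W$ be the $1$-Wasserstein distance for the whole parameter $\theta$, so that $\bar W\ge W$.

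\begin{thm}\label{thm4}
\begin{itemize}
\item[(i)] If $\Psi_0$ is regular, there is $c>0$ such that $h(\Psi,\Psi_0)\ge c\,\bar W(\Psi,\Psi_0)^{2m}$ for all $\Psi\in\mathcal O(c_0)$ near $\Psi_0$. For sufficiently small $c_0$ the exponent $2m$ cannot be lowered, even with $W$ in place of $\bar W$.
\item[(ii)] If $\Psi_0$ has a normal component and $c_0$ is sufficiently small, there are $\Psi_s\to\Psi_0$ in $\mathcal O(c_0)$ with $W(\Psi_s,\Psi_0)\asymp s$ and $h(\Psi_s,\Psi_0)=O(s^{4m-C_*})$.
\end{itemize}
\end{thm}

Part (i) gives the exponent at regular points for any number of surplus components. It is proved by reduction to the normal result of Zhang and Zhang (2026). Part (ii) shows that the doubling also occurs at a fixed truth, whenever one of its groups is symmetric.

\section{Conclusions}

Over-flexibility is a property of the SN mixture model, and no choice of penalty or estimator removes it. Near symmetry, the shape parameters at least double the leading term of the minimax exponent, although the exponent remains polynomial in $p$. For shapes of one sign bounded away from zero, locations and variances can be estimated at the normal rate.

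The two sides of (\ref{rp}) do not match. The dimension count suggests that $r_p=8p+O(1)$, but we have proved only the lower half of this statement. The constant $C_*$ is not computed. Our hardest pairs also have very unequal weights, so the lower bounds do not cover mixtures whose weights are required to be nearly equal.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Lemma \ref{indep}}
\begin{proof}
The $e^P$ are independent over the rational functions. Let $\mathcal N$ be their span. Suppose that $\sum R_{P,\gamma}e^PJ(\gamma z)\in\mathcal N$, with rational coefficients that are not all zero and with as few nonzero terms as possible. After division we may assume $R_{0,\gamma_0}=1$ for some $\gamma_0$.

Differentiation gives a shorter relation, so $R_{P,\gamma}'+P'R_{P,\gamma}=0$ for every term. Hence only $P=0$ occurs, and the coefficients are constant. Comparing coefficients of $e^{-\gamma_0^2z^2/2}$ in the differentiated relation gives a rational $R$ with $R'-\gamma_0^2zR=\gamma_0$. Such an $R$ has no pole, and a comparison of degrees excludes polynomials. The same argument applies to $\hat J$.
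\end{proof}

\subsection*{Proof of Lemma \ref{hell}}
\begin{proof}
Take $(\mu_0,v_0)=(0,1)$. On a small neighbourhood the SN density is at least $ce^{-3x^2/5}$, and each of its parameter derivatives is $O(e^{-2x^2/5})$. For $l<\beta$, the $l$th derivative of $f(x;\Psi_s)-f(x;\Psi_s^*)$ at $s=0$ has Gaussian decay and zero moments, so it vanishes. Taylor's formula then bounds the difference by $Cs^\beta e^{-2x^2/5}$. Therefore $h^2\le C's^{2\beta}\int e^{-x^2/5}dx$.
\end{proof}

\subsection*{Proof of Lemma \ref{block}}
\begin{proof}
\textbf{Step 1: two pairs of saddle points.} Take
$$
\mu=2cN,\qquad v=-N,\qquad a=\sqrt{(\kappa-1)N},
$$
with $(c,\kappa)$ in a compact subset of $(2^{-1/2},1)\times(1,2)$. Put $\kappa_1=1$, $\kappa_2=\kappa$ and
$$
S_j(t)=2ct-\kappa_jt^2/2-\log t,\qquad t_j=\big(c+i\sqrt{\kappa_j-c^2}\big)/\kappa_j\qquad(j=1,2).
$$
The critical points of $S_j$ are $t_j$ and $\bar t_j$. They lie on the circle $t=\kappa_j^{-1/2}e^{i\vartheta}$, on which
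\begin{equation}\label{circle}
\re S_j=\frac{c^2}{\kappa_j}+\frac{1+\log\kappa_j}2-\Big(\cos\vartheta-\frac c{\sqrt{\kappa_j}}\Big)^2 .
\end{equation}
So they are the only maxima of $\re S_j$ on this circle, and both are nondegenerate.

Uniformly as $|z|\to\infty$ in the complex plane (Olver 1974),
$$
\Phi(z)=I(\re z>0)-z^{-1}\phi(z)\{1+O(|z|^{-2})\}.
$$
Cauchy's formula on $|t|=\kappa^{-1/2}$ therefore gives
$$
[M_\theta]_{N+l}=\frac1{\pi i}\int_{\re t>0}e^{NS_1(t)}t^{-l-1}dt-\frac1{\pi i\,a\sqrt{2\pi}}\oint e^{NS_2(t)}t^{-l-2}\{1+O(N^{-1})\}dt .
$$
Move the first contour to the right half of the unit circle and two segments of the imaginary axis. On the segments $\re S_1\le(1+\log2)/2<c^2+1/2$, so they are exponentially negligible. On all contours $|t^{-l}|\le2^{|l|}$. By (\ref{circle}) and Laplace's method,
\begin{align}
|[M_\theta]_{N+l}|&\le C2^{|l|}(|A_1|+|A_2|)&&\text{for all } l,\label{lap1}\\
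[M_\theta]_{N+l}&=\re(A_1t_1^{-l}+A_2t_2^{-l})+o(|A_1|+|A_2|)&&\text{for fixed } l,\label{lap2}
\end{align}
uniformly in $(c,\kappa)$. Here $A_j=\gamma_jN^{-j/2}e^{NS_j(t_j)}$, and $\gamma_1,\gamma_2$ are continuous nonvanishing functions of $(c,\kappa)$.

\textbf{Step 2: the amplitudes can be prescribed.} By (\ref{circle}), $\re S_1(t_1)=\re S_2(t_2)$ on the curve
$$
\kappa=e^{2y},\qquad c^2=x(y):=\tfrac12(y+y\coth y)=\tfrac12+\tfrac y2+\tfrac{y^2}6+O(y^4),
$$
and there $c^2/\kappa=x(-y)$. Also $\im S_j(t_j)=H(c^2/\kappa_j)$, where $H(x)=\sqrt{x(1-x)}-\arccos\sqrt x$ and $H'(x)=\sqrt{(1-x)/x}$. With $\psi=H\circ x$, the two phases on the curve are thus $\psi(y)$ and $\psi(-y)$. Since
$$
\psi'(y)=\tfrac12-\tfrac y6+O(y^2),
$$
the ratio $\psi'(-y)/\psi'(y)$ is not constant near $0$. Fix a small $y_0>0$ at which it is irrational, and let $(c_*,K)$ be the corresponding point of the curve.

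Let $B_1,B_2$ be nonzero complex numbers. The derivative of $\re\{S_2(t_2)-S_1(t_1)\}$ in $c$ is $-2c(1-1/\kappa)\ne0$. Hence there is $c_N=c_*+O(N^{-1}\log N)$ such that $|A_2/A_1|=|B_2/B_1|$ at $(c_N,K)$. Now move this point by $\tau/N$ times the velocity of the curve at $y_0$. Uniformly for bounded $\tau$, the ratio $|A_2/A_1|$ changes by a factor $1+o(1)$, while the arguments of $A_1$ and $A_2$ advance by $\tau\psi'(y_0)+o(1)$ and $-\tau\psi'(-y_0)+o(1)$.

By Kronecker's theorem, for each $\varepsilon>0$ a bounded segment of this line is $\varepsilon$-dense in the torus, whatever its starting point. So we can choose $(c,\kappa)\to(c_*,K)$, as $N\to\infty$, such that a positive multiple of $(A_1,A_2)$ tends to $(B_1,B_2)$. By a diagonal argument this extends to every $(B_1,B_2)\ne(0,0)$.

\textbf{Step 3: choice of the limit.} At $(c_*,K)$ the numbers $t_1,\bar t_1,t_2,\bar t_2$ are distinct. Let $e_1,\dots,e_4$ be their elementary symmetric functions, so that $e_1>0$ and $e_4=1/K$. The sequences $g_l=\re(B_1t_1^{-l}+B_2t_2^{-l})$ are exactly the real solutions of
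$$
g_l=e_1g_{l+1}-e_2g_{l+2}+e_3g_{l+3}-e_4g_{l+4}.
$$
Take the solution with $(g_0,g_1,g_2,g_3)=(1,0,0,\xi)$. It has $g_{-1}=e_1-\xi/K$ and $g_4=-K+Ke_3\xi$, and its $B_1,B_2$ are bounded for $|\xi|\le1$. Apply Step~2 to $(B_1,B_2)$ or to $(-B_1,-B_2)$, according to the prescribed sign. Then (\ref{lap1}) and (\ref{lap2}) give the lemma with $\alpha=e_1$.
\end{proof}

\subsection*{Proof of Lemma \ref{stab}}
\begin{proof}
We follow the size of $F$ at the scale $t=s^{-u}$ as $u$ increases. Primes denote derivatives in $t$. If $F$ vanishes identically along the arc, Lemma~\ref{indep} gives $W(F)=0$, so assume that it does not.

\textbf{Step 1: formal expansions.} Let $\K$ be the field of real formal Laurent series in $s$, with order function $\ord$. For $u\in\R$, give the monomial $s^lt^k$, where $l,k\in\Z$, the {\em height} $l-uk$. Let $\mathcal R_u$ be the ring of real series in these monomials that have finitely many terms below each height. Let $\nu_u(f)$ be the least height occurring in $f$.

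Adjoin symbols $e^P$ for $P\in\K t+\K t^2$, with the usual rules for products and derivatives, and identify $e^P$ with its Taylor series when $\nu_u(P)>0$. Say that $P_1$ and $P_2$ are in the same {\em class} if $\nu_u(P_1-P_2)>0$. Every element of the resulting ring is uniquely a finite sum of {\em parts} $fe^P$, with $f\in\mathcal R_u$ and one part per class. Changing the representative $P$ does not alter the lowest terms of $f$. Extend $\nu_u$ by taking the minimum over the parts.

For $u\notin\frac12\Z$, put $J_j=J(a_jt)$ if $\ord a_j>u$, and $J_j=\hat J(a_jt)$ if $\ord a_j<u$. In both cases
\begin{equation}\label{Jj}
J_j'=a_je^{-a_j^2t^2/2},\qquad\nu_u(J_j)=|\ord a_j-u|.
\end{equation}
Define
$$
F_u=\sum_jc_je^{Q_j}(1+bJ_j),\qquad\varphi(u)=\nu_u(F_u).
$$
For $u<0$, $F_u$ is the Taylor series of $F$. Between consecutive points of $\frac12\Z$, the classes and the series do not depend on $u$. There $\varphi$ is locally a minimum of finitely many functions $l-uk$, unless $F_u=0$.

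\textbf{Step 2: $\varphi$ extends continuously to each $u_0\in\frac12\Z$.} Put $z=s^{u_0}t$. If $\ord a_j=u_0$, write $a_jt=x+y$, where $x=\pm\gamma z$ is the leading term. Then
\begin{equation}\label{split}
J(x+y)=J(x)+e^{-x^2/2}\int_0^ye^{-x\eta-\eta^2/2}d\eta .
\end{equation}
The integral is $y$ times a power series in $xy$ and $y^2$, so it lies in $\mathcal R_u$ for $u$ near $u_0$. For $u$ slightly above $u_0$, (\ref{split}) also holds for $\hat J$. Indeed, both sides then lie in the class of $-x^2/2$ and have the same derivative, and differentiation is injective on a class of negative height.

Next split each exponent into its terms of negative, zero and positive height at $u_0$, and expand the exponential of the last. This gives a finite representation
\begin{equation}\label{common}
\sum_if_i\,e^{P_i}Y_i(z).
\end{equation}
Here $f_i\in\mathcal R_u$ for all $u$ near $u_0$, all terms of $P_i$ have negative height, the $Y_i$ are functions from Lemma~\ref{indep}, and the pairs $(P_i,Y_i)$ are distinct. Just below $u_0$, $F_u$ is obtained from (\ref{common}) by expanding each $Y_i$ in powers of $z$. Just above $u_0$, it is obtained by replacing $J$ with $\hat J$. On both sides $\nu_u(Y_i)\ge0$.

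If all $f_i$ vanish, then $F_u=0$ on both sides. Otherwise let $w=\min_i\nu_{u_0}(f_i)$. The terms of the $f_i$ of height $w$ contribute $s^w\sum_ip_i(z)e^{P_i}Y_i(z)$, with Laurent polynomials $p_i$ that are not all zero. By Lemma~\ref{indep}, this contribution is nonzero on either side of $u_0$. On each side its least height is $w+k(u_0-u)$ for a fixed integer $k$. The remaining terms have height at least $w+\varepsilon$ near $u_0$, for some $\varepsilon>0$. Hence $\varphi(u)\to w$ from both sides. In particular $\varphi$ is finite everywhere.

\textbf{Step 3: every slope of $\varphi$ is at least $-Z_m$.} Fix an irrational $u$. Distinct monomials then have distinct heights, so $\mathcal R_u$ is a field. If the lowest monomial of a nonzero part is $s^lt^k$, call $k$ its {\em index}. It suffices to show that every nonzero part of $F_u$ has index at most $Z_m$.

Let $V_0$ be the $\K$-span of the $e^{Q_j}$, and let $V$ be the $\K$-span of the $e^{Q_j}$ and the $e^{Q_j}J_j$. Their dimensions satisfy $d_0\le m$ and $d\le2m$. Each generator lies in one class. We choose a basis $y_1,\dots,y_d$ of $V$ whose first $d_0$ elements span $V_0$, such that each $y_i$ lies in one class and elements of the same class have distinct indices $k_i$. To obtain it, repeatedly cancel the lowest term of each new generator against earlier basis elements. If this never stops, the heights tend to infinity and the generator is a $\K$-combination of those elements. Every index occurring in $V$ is then one of the $k_i$.

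For any subset $I$ of the basis, the Wronskian is nonzero, lies in one class, and has index
\begin{equation}\label{wr}
\sum_{i\in I}k_i+\sum_{i<j,\ i,j\in I}e_{ij}.
\end{equation}
Here $e_{ij}=-1$ if $y_i$ and $y_j$ have the same class. Otherwise $e_{ij}\in\{0,1\}$ is the index of $(P_i-P_j)'$, where $P_i$ and $P_j$ represent the two classes. Formula (\ref{wr}) follows by induction from
$$
\Wr(y_1,\dots,y_r)=y_1^r\Wr\big((y_2/y_1)',\dots,(y_r/y_1)'\big),
$$
because $(y_i/y_1)'$ has index $k_i-k_1+e_{1i}$, and indices within a class remain distinct.

The $k$th derivative of $e^{Q_j}$ is $e^{Q_j}$ times a polynomial in $t$ of degree at most $k$. By (\ref{Jj}),
$$
(e^{Q_j}J_j)^{(k)}=J_j\,(e^{Q_j})^{(k)}+R_{jk}(t)\,e^{Q_j-a_j^2t^2/2},\qquad R_{jk}\in\K[t],\quad\deg R_{jk}\le k .
$$
Consider a Wronskian of $r$ generators that include a basis of $V_0$. Column operations remove every $J_j$ from it. It is therefore an exponential times a polynomial in $t$ of degree at most $\binom r2$. Thus $\Wr(y_1,\dots,y_d)$ has index at most $\binom d2$.

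If $i>d_0$, the Wronskian with $y_i$ omitted is a $\K$-combination of such Wronskians. It contains no negative power of $t$, so its index is nonnegative. Subtracting the two instances of (\ref{wr}) gives
$$
k_i\le\tbinom d2+d-1\le Z_m .
$$
If $i\le d_0$, then $k_i\ge0$, and (\ref{wr}) for $V_0$ gives $\sum_{i\le d_0}k_i\le2\binom{d_0}2\le Z_m$. This completes the step.

\textbf{Step 4: parts (a) and (b).} Let $\beta_*=\min_k\ord[F]_k$, and let $k_*$ be the first $k$ that attains it. For small irrational $u<0$, the index of $F_u$ is $k_*$. Hence $k_*\le Z_m$ and $\beta_*\ge\beta$, which proves (a). Since $\varphi(0)=\beta_*$, Steps 2 and 3 give
\begin{equation}\label{growth}
\varphi(u)\ge\beta-Z_mu\qquad(u\ge0).
\end{equation}

It suffices to prove (b) for irrational $\kappa>0$. One of the $m+1$ numbers $u=\kappa,3\kappa,\dots,(2m+1)\kappa$ is at distance at least $\kappa$ from every $\ord a_j$. For this $u$, (\ref{Jj}) and (\ref{growth}) give $\nu_u(\sum_jc_je^{Q_j})\ge\kappa$. The coefficient of $t^0$ in a part of this sum is the total weight of the $Q_j$ in that class. So these totals are $O(s^\kappa)$. Within a class, the points $(\mu_j,v_j)$ differ by $O(s^u)$. Hence $W(F)=O(s^\kappa)$.

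\textbf{Step 5: part (c).} Take $u_0=0$ in (\ref{common}). Every $f_i$ is divisible by $s^\beta$, because $w=\beta_*$. Since all $a_j$ have positive limits, the coefficient of $e^{P(t)}J(\gamma t)$ is $b\sum c_je^{Q_j-P}$, summed over those $j$ with $(Q_j,a_j)\to(P,\gamma)$. Multiplying by $e^P$ and adding, we see that every coefficient of the normal combination $A=\sum_jc_je^{Q_j}$ is $O(s^\beta)$. Also $W(A)=W(F)$.

Apply Steps 1 and 2 to $A$, which we may assume is nonzero. We claim that its indices are at most $2m-2$. Suppose that the part $\sum_{j\in I}c_je^{Q_j-Q_{j_0}}$, where $j_0\in I$, has the single lowest monomial $s^lt^k$. By moving $u$ slightly we may take it rational. Consider
$$
g_s(x)=\sum_{j\in I}c_j\,f_{SN}\big(x;\,s^{-u}(\mu_j-\mu_{j_0}),\ 1+s^{-2u}(v_j-v_{j_0}),\ 0\big).
$$
This is analytic in a root of $s$. Its expansion is obtained from that of the part by letting $t$ act on $\phi$ as $-s^{-u}d/dx$. So $s^{uk-l}g_s$ converges pointwise to a nonzero multiple of $\phi^{(k)}$, which has $k$ sign changes. A nonzero combination of $m$ normal densities has at most $2m-2$ sign changes (Kalai {\em et al.} 2010; Zhang and Zhang 2026). This proves the claim.

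Thus (\ref{growth}) holds for $A$ with $2m-2$ in place of $Z_m$. As $u$ increases, the classes of the $Q_j$ split finitely many times. When a class splits at $u_0\ge0$, its diameter is $O(s^{u_0})$. Each new class has a total weight that is both $O(1)$ and $O(s^{\beta-(2m-2)u_0})$. Transport these totals along the tree of classes. Since
$$
u_0+\max\{0,\ \beta-(2m-2)u_0\}\ge\beta/(2m-2),
$$
the cost is $O(s^{\beta/(2m-2)})$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of (i)]
We place components from Lemma~\ref{block} on geometrically increasing scales. Each one cancels two coefficients through its location and variance. A third is cancelled by the scale of the next component, and a fourth by the weight of that component.

\textbf{Step 1: the chain.} Let $\rho>0$ be a small absolute constant, fixed in Step~2. Choose $k_0$ such that Lemma~\ref{block} applies to $\xi=\pm K\alpha\rho$ for all $N\ge2k_0$. Let $L\ge1$ and $N_j=2k_0+4(j-1)$. For given signs $\varsigma_j$, let $\theta_j$ be provided by the lemma with $N=N_j$ and $\xi=\xi_j=-\varsigma_jK\alpha\rho$, for $1\le j\le L$.

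For $j<L$ introduce unknowns in the box
\begin{equation}\label{box}
|x_j|\le\rho^{4/5},\qquad|z_j|\le\rho^{7/5},\qquad\rho/2\le\varsigma_j\tau_j\le2\rho,\qquad|\eta_j-K|\le K/4,
\end{equation}
and put $x_L=z_L=0$. Define
$$
G_j(t)=\sum_lG_{j,l}\,t^l=\frac{e^{x_jt+z_jt^2}M_{\theta_j}(t)}{t^{N_j}[M_{\theta_j}]_{N_j}},\qquad F_j(t)=w_jt^{N_j}G_j(R_jt),
$$
where $R_1=\pm1$, $w_1=1$, $R_{j+1}=R_j/\tau_j$ and $w_{j+1}=\eta_jw_jR_j^4$.

Each $F_j$ is a multiple of a single $M_\theta$. Its weight has the sign of $[M_{\theta_j}]_{N_j}$, because $N_j$ is even, and its shape has the sign of $R_j$. Both signs can be prescribed for every $j$.

\textbf{Step 2: the equations.} All constants in this step are independent of $\rho$, $k_0$, $L$ and $j$. By Lemma~\ref{block}, $|G_{j,l}|\le C2^{|l|}$. The coefficient of $t^i$ in $e^{x_jt+z_jt^2}$ is at most $C\rho^{7i/10}$ in modulus. Hence
\begin{align*}
G_{j,-1}&=\alpha+O(\rho^{4/5}),&G_{j,0}&=1+O(\rho^{4/5}),&G_{j,1}&=x_j+O(\rho^{7/5}),\\
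G_{j,2}&=z_j+O(\rho^{8/5}),&G_{j,3}&=\xi_j+O(\rho^2),&G_{j,4}&=-K+O(\rho).
\end{align*}
Put $T_i(k)=w_iR_i^{k-N_i}$. Then
$$
[F_i]_k=T_i(k)\,G_{i,k-N_i},\qquad T_{i+1}(k)/T_i(k)=\eta_i\tau_i^{N_{i+1}-k}.
$$

Take $k=N_j+l$ with $j<L$ and $1\le l\le4$, and divide every contribution to the coefficient of $t^k$ by $T_j(k)$.
\begin{itemize}
\item $F_j$ contributes $G_{j,l}$, and $F_{j+1}$ contributes $\eta_j\tau_j^{4-l}G_{j+1,l-4}$.
\item For $i\ge2$, $F_{j+i}$ contributes at most $C(2K)^i(4\rho)^{4i-l}$. These terms sum to $O(\rho^4)$.
\item For $i\ge1$, $F_{j-i}$ contributes at most $C(2/K)^i(4\rho)^{l+4(i-1)}$. These terms sum to $O(\rho^l)$.
\end{itemize}
Allow also a further term $F_0$, continuous in the unknowns, whose normalized contributions are at most $\rho^2$. For $l=1,2,3,4$, the normalized coefficients of $F=\sum_{i=0}^LF_i$ are then
\begin{gather*}
x_j+O(\rho),\qquad z_j+O(\rho^{8/5}),\\
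\alpha(\eta_j\tau_j-\varsigma_jK\rho)+O(\rho^{9/5}),\qquad\eta_j-K+O(\rho^{4/5}).
\end{gather*}
Fix $\rho$ so small that these four functions have opposite signs on the two faces of (\ref{box}) for $x_j$, $z_j$, $\tau_j$ and $\eta_j$, respectively. By the Poincar\'e--Miranda theorem they have a common zero, simultaneously for all $j<L$. At that point $[F]_k=0$ for $N_1<k\le N_L$.

\textbf{Step 3: the first coefficients.} We now construct $F_0$. For $k\le N_1$, let $y_k=\sum_{i\ge1}[F_i]_k$. These functions are continuous on the box, and the estimates above give $y_{N_1}=1+O(\rho^{4/5})$. So $y_{N_1}\ge1/2$ if $\rho$ was chosen small enough. Put
$$
B(t)=\sum_{i=1}^{k_0}\omega_ie^{\chi_it}-e^{t^2/2}.
$$
At the Gauss--Hermite nodes $\chi_i$ and weights $\omega_i>0$, we have $[B]_k=0$ for $k<N_1$ and $[B]_{N_1}=-k_0!/(2k_0)!$. The Jacobian of $([B]_k)_{k<N_1}$ in $(\omega,\chi)$ is a scaled confluent Vandermonde matrix, so it is invertible. For small $\varepsilon>0$ we can therefore solve
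$$
[B]_k/[B]_{N_1}=\varepsilon^{N_1-k}y_k/y_{N_1}\qquad(k<N_1)
$$
continuously on the box, with $(\omega,\chi)$ near the Gauss--Hermite rule. Set
$$
F_0(t)=-\frac{y_{N_1}}{[B]_{N_1}}\,\varepsilon^{-N_1}B(\varepsilon t).
$$
Then $[F]_k=0$ for $k\le N_1$ throughout the box. Each higher coefficient of $F_0$ is $O(\varepsilon)$. Choosing $\varepsilon$ last, we meet the requirement of Step~2. The term $F_0$ consists of $k_0$ positive normal terms and one negative normal term.

\textbf{Step 4: counting.} If $p>k_0$, take $L=p+q-k_0-1$, with $p-k_0$ positive weights and $q-1$ negative weights. We obtain two mixtures with equal moments up to order $N_L=4(p+q)-2k_0-8$.

The location of $F_L$ has modulus at least $N_L|R_L|$. Those of $F_1,\dots,F_{L-1}$ have modulus at most $6\rho N_L|R_L|$, and those in $F_0$ are $O(\varepsilon)$. So the location marginals differ. Take $C_*=8k_0+8$, which makes the moment condition empty when $p\le k_0$.
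\end{proof}

\begin{proof}[Proof of (ii)]
\textbf{Step 1: if $\theta\ne0$, no three consecutive Taylor coefficients of $M_\theta$ vanish.} Suppose that those of orders $k-2,k-1,k$ vanish, where necessarily $k\ge3$. Treat $b$ as a complex variable. The set of $b$ for which these equations have a complex solution $\theta\ne0$ is constructible over $\mathbb Q$. It contains the transcendental number $\sqrt{2/\pi}$, so it is cofinite. We may thus take solutions with $0\ne b\to0$.

Put $q_l=[e^Q]_l$ and $\varepsilon=|\mu|+|v|^{1/2}$. The recurrence $lq_l=\mu q_{l-1}+vq_{l-2}$ shows that two consecutive $q_l$ vanish only if $\varepsilon=0$. By homogeneity,
\begin{equation}\label{two}
\varepsilon|q_{k-2}|+|q_{k-1}|\ge c\,\varepsilon^{k-1}.
\end{equation}
Hence $a\ne0$, and we scale to $a=1$. The equations read $q_l=-b[e^QJ]_l$, so (\ref{two}) forces $\varepsilon\to0$. For odd $l$ we have $[e^QJ]_l=[J]_l+O(\varepsilon^2)$, with $[J]_l\ne0$. In particular $\varepsilon>0$. For even $l$ we have $[e^QJ]_l=\mu[J]_{l-1}+O(\varepsilon^3)$.

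If $k$ is odd, then $b=O(\varepsilon^k)$, which contradicts (\ref{two}). If $k$ is even, then $b=O(\varepsilon^{k-1})$ and $q_{k-2}=O(\varepsilon^k)$. So $|q_{k-1}|\asymp\varepsilon^{k-1}$ and $q_k=\mu q_{k-1}+O(\varepsilon^{k+2})$. The recurrence now gives $\mu=O(\varepsilon^3)$. But $q_{k-1}$ is divisible by $\mu$, which is again a contradiction.

\textbf{Step 2: two consecutive coefficients can vanish.} Fix $a=1$ and $N\ge0$. As a polynomial in $\mu$, $[M_\theta]_{N+2}$ has constant leading coefficient and derivative $[M_\theta]_{N+1}$. After rescaling, it tends to a Hermite polynomial with $N+2$ simple real roots as $v\to-\infty$. As $v\to+\infty$, the limit has simple roots on the imaginary axis. The number of real roots changes, so for some $v$ there is a multiple real root. With Step~1, this gives $M=M_\theta$ such that
$$
[M]_{N+1}=[M]_{N+2}=0,\qquad[M]_N\ne0,\qquad[M]_{N+3}\ne0 .
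$$

\textbf{Step 3: adding one component.} Call a combination $F$ {\em $N$-regular} if its weights are nonzero, it vanishes to order exactly $N$, and $[F]_0,\dots,[F]_{N-1}$ have independent gradients in the weights and parameters. Let $\tilde F$ be a perturbation of such an $F$, put $\tilde M=e^{xt+zt^2}M$, and consider $\tilde F(t)+w\tau^N\tilde M(t/\tau)$. It is $O(t^{N+3})$ if
\begin{align*}
[\tilde F]_k+w\tau^{N-k}[\tilde M]_k&=0\qquad(k\le N),\\
\tau^{k-N}[\tilde F]_k+w[\tilde M]_k&=0\qquad(k=N+1,N+2).
\end{align*}
At $\tau=0$ a solution is $\tilde F=F$, $w=-[F]_N/[M]_N$, $x=z=0$. The Jacobian there is block triangular with full row rank. So solutions of full rank exist for small $\tau\ne0$ of either sign. The next coefficient is asymptotic to $w\tau^{-3}[M]_{N+3}$. Hence the new combination is $(N+3)$-regular.

The same argument without $z$ gains two orders from a normal $M$ with $[M]_{N+1}=0\ne[M]_N$. For $N\ge1$ its weight can have either sign, because the zeros of consecutive Hermite polynomials interlace.

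\textbf{Step 4: balancing the signs.} Start from $F=1$, which is $0$-regular. One step gives a positive and a negative component with different locations, and $N=3$. Later steps make arbitrarily small perturbations and add arbitrarily small weights, so the location marginals remain different.

At odd $N$, reversing $\tau$ reverses the sign of the new weight. It also reverses the new leading coefficient, and hence the weight added next. Let $D$ be the number of positive weights minus the number of negative weights. A pair of steps starting at odd $N$ either leaves $D$ unchanged or changes it by $2$ in a direction of our choice.

Make $p-2$ such pairs, keeping $|D|\le2$. One more step gives $|D|=1$ and $N=6p-6$. A final normal component gives $D=0$, length $2p$, and $F=O(t^{6p-4})$.
\end{proof}

\begin{proof}[Proof of (iii)]
Apply Lemma~\ref{stab}(a) to a constant arc. The two moment generating functions coincide.
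\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}
\begin{proof}
Let $\Delta(\Psi,\Psi^*)$ be the largest absolute difference between the first $Z_{2p}=8p^2+2p-1$ moments. In the coordinates $(\pi_j,\mu_j,v_j,a_j)$, the set $\Gamma_p$ is compact and semialgebraic, and $W$ and $\Delta$ are continuous semialgebraic functions. By Theorem~\ref{thm1}(iii) and Lemma~\ref{indep}, $\Delta=0$ implies $W=0$. So
$$
\omega(\delta)=\max\{W(\Psi,\Psi^*):\ \Psi,\Psi^*\in\Gamma_p,\ \Delta(\Psi,\Psi^*)\le\delta\}
$$
is positive and semialgebraic for $\delta>0$, and tends to zero with $\delta$.

A semialgebraic function of one variable has a convergent Puiseux expansion, and a maximizer can be chosen semialgebraically in $\delta$ (Bochnak {\em et al.} 1998). Hence there is a rational $r>0$ such that
\begin{equation}\label{loj}
W\le C\Delta^{1/r}\quad\text{on }\Gamma_p\times\Gamma_p,
\end{equation}
and there is an arc on which $\Delta\asymp s^\beta$ and $W\asymp s^{\beta/r}$, for an integer $\beta\ge1$.

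For a fixed small dilation, (\ref{shrink}) sends $\Theta$ into any given neighbourhood of a normal point. It changes $W$ and $\Delta$ only by bounded factors. Therefore $r=r_p$ is the same for all $\Theta$ with $0$ interior to $\Lambda$.

Applying Lemma~\ref{stab}(b) to the extremal arc gives
$$
r_p\le(4p+1)(8p^2+2p-1)+1\le48p^3 .
$$
Now take a pair with different location marginals and $N$ equal moments. Applying (\ref{shrink}) with $s\downarrow0$ gives $W\asymp s$ and $\Delta=O(s^{N+1})$. So $r_p\ge N+1$, and Theorem~\ref{thm1} yields the lower bounds in (\ref{rp}).

For the moment estimator, $\Delta(\hat\Psi,\Psi)$ is at most twice the largest error of the sample moments. Its expectation is $O(n^{-1/2})$ uniformly on $\Gamma_p$. By (\ref{loj}) and Jensen's inequality, its risk is $O(n^{-1/(2r_p)})$.

Finally, move the extremal arc by (\ref{shrink}) into the neighbourhood of Lemma~\ref{hell}. By Lemmas \ref{stab}(a) and \ref{hell}, $h=O(s^\beta)$ along it. Le Cam's two-point inequality with $s=cn^{-1/(2\beta)}$, for small $c$, gives $\mathfrak M_n\ge c'n^{-1/(2r_p)}$.
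\end{proof}

\subsection*{Proof of Theorem \ref{thm3}}
\begin{proof}
By reflection we may assume $\Lambda\subset(0,\infty]$, so that $a$ is bounded below by a positive number on $\Theta$. The derivation of (\ref{loj}) and of the extremal arc is unchanged. Lemma~\ref{stab}(c) gives $r\le4p-2$. Hence $W\le C\Delta^{1/(4p-2)}$, and the upper bound follows as before.

For $p\ge2$ there are two $p$-component normal mixtures with different location marginals and the same first $4p-3$ moments (arXiv:2612.49006, Corollary 6). Let $(\mu_0,v_0,a_0)$ be interior to $\Theta$, and shrink this pair towards $N(\mu_0,v_0-a_0^2)$ by (\ref{shrink}). Lemma~\ref{hell} gives $h=O(s^{4p-2})$, while $W\asymp s$.

Add an independent variable $a_0|U_0|$ to both mixtures. By (\ref{rep}), this produces two members of $\Gamma_p$ for small $s$. It leaves $W$ unchanged and does not increase $h$. Le Cam's inequality completes the proof.
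\end{proof}

\subsection*{Proof of Theorem \ref{thm4}}
\begin{proof}
(i) Near $\Psi_0$ the moments are bounded, so $\Delta\le Ch$ by the Cauchy--Schwarz inequality. By the curve selection lemma, it suffices to prove $\bar W^{2m}=O(\Delta)$ along every arc $\Psi_s\to\Psi_0$ in $\mathcal O(c_0)$. Suppose $\Delta=O(s^\beta)$.

Each atom of $\Psi_s$ tends to some $\theta_{0k}$. Let $I_k$ index the atoms with that limit, so that $1\le|I_k|\le m$. The difference of the generating functions is
$$
\sum_k\Big\{A_kM_{\theta_{0k}}+b\,t\,B_k\,e^{Q_{0k}-a_{0k}^2t^2/2}\Big\},
$$
where
$$
A_k=\sum_{j\in I_k}\pi_je^{Q_j-Q_{0k}}-\pi_{0k},\qquad
B_k=\sum_{j\in I_k}\pi_je^{Q_j-Q_{0k}}\int_{a_{0k}}^{a_j}e^{-(y^2-a_{0k}^2)t^2/2}dy .
$$
Both are power series in $s$ whose coefficients are polynomials in $t$. By regularity and Lemma~\ref{indep}, the functions that multiply them are independent over such polynomials. With Lemma~\ref{stab}(a), this shows that $A_k$ and $B_k$ are divisible by $s^\beta$.

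Fix $k$, and put
$$
\varepsilon=\max_{j\in I_k}\big(|\mu_j-\mu_{0k}|+|v_j-v_{0k}|^{1/2}\big),\qquad\eta=\max_{j\in I_k}|a_j-a_{0k}| .
$$
The coefficient $[A_k]_0$ shows that the total weight of $I_k$ is $\pi_{0k}+O(s^\beta)$.

Zhang and Zhang (2026, Theorem 2.2) prove the following. If a positive combination of at most $m$ functions $e^{x_jt+z_jt^2}$, with real $x_j,z_j$, has zero coefficients of orders $1,\dots,2m$, then all $x_j$ and $z_j$ vanish. By homogeneity and compactness, $\max_{1\le l\le2m}|[A_k]_l|\ge c\varepsilon^{2m}$. Hence $\varepsilon=O(s^{\beta/(2m)})$. Next,
$$
[B_k]_2=-\frac{a_{0k}}2\sum_{j\in I_k}\pi_j(a_j-a_{0k})^2+O(\eta\varepsilon^2+\eta^3).
$$
Since $a_{0k}\ne0$, it follows that $\eta=O(s^{\beta/2}+\varepsilon^2)=O(s^{\beta/m})$. Therefore $\bar W=O(s^{\beta/(2m)})$.

For sharpness, split $\theta_{01}$ into the atoms $(\mu_{01}+s\chi_i,\ v_{01}-s^2,\ a_{01})$, using the nodes and weights of the $m$-point Gauss--Hermite rule. Then $W\asymp s$. Lemma~\ref{hell} and the convolution argument in the proof of Theorem~\ref{thm3} give $h=O(s^{2m})$.

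(ii) Take the pair of Theorem~\ref{thm1}(i) with orders $m$ and $1$. Shrink it by (\ref{shrink}), shifting the locations and variances so that its normal member equals the normal component of $\Psi_0$. Replace that component by the other member. The weights do not depend on $s$, and $W\asymp s$. Lemma~\ref{hell} and the joint convexity of $h^2$ give $h=O(s^{4m-C_*})$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

arXiv:2612.49006. Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. Preprint.

Azzalini, A. (1985). A class of distributions which includes the normal ones. {\em Scand. J. Statist.} {\bf 12}, 171--178.

Basso, R. M., Lachos, V. H., Cabral, C. R. B. and Ghosh, P. (2010). Robust mixture modeling based on scale mixtures of skew-normal distributions. {\em Comput. Statist. Data Anal.} {\bf 54}, 2926--2941.

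Belkin, M. and Sinha, K. (2015). Polynomial learning of distribution families. {\em SIAM J. Comput.} {\bf 44}, 889--911.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). {\em Real Algebraic Geometry}. Springer.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. {\em Ann. Statist.} {\bf 23}, 221--233.

Chiogna, M. (2005). A note on the asymptotic distribution of the maximum likelihood estimator for the scalar skew-normal distribution. {\em Stat. Methods Appl.} {\bf 14}, 331--341.

Fr\"uhwirth-Schnatter, S. and Pyne, S. (2010). Bayesian inference for finite mixtures of univariate and multivariate skew-normal and skew-$t$ distributions. {\em Biostatistics} {\bf 11}, 317--336.

Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. {\em Proc. 47th ACM STOC}, 753--760.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. {\em Ann. Statist.} {\bf 46}, 2844--2870.

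Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. {\em Ann. Statist.} {\bf 44}, 2726--2755.

Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. {\em SIAM J. Math. Data Sci.} {\bf 1}, 730--758. arXiv:1609.02655.

Jin, L., Xu, W., Zhu, L. and Zhu, L. (2016). Penalized maximum likelihood estimator for skew normal mixtures. arXiv preprint.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. {\em Proc. 42nd ACM STOC}, 553--562.

Kedlaya, K. S. (2010). {\em $p$-adic Differential Equations}. Cambridge University Press.

Lin, T. I., Lee, J. C. and Yen, S. Y. (2007). Finite mixture modelling using the skew normal distribution. {\em Statist. Sinica} {\bf 17}, 909--927.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

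Olver, F. W. J. (1974). {\em Asymptotics and Special Functions}. Academic Press.

Szeg\H{o}, G. (1975). {\em Orthogonal Polynomials}, 4th edition. American Mathematical Society.

Voorhoeve, M. and van der Poorten, A. J. (1975). Wronskian determinants and the zeros of certain functions. {\em Indag. Math.} {\bf 37}, 417--424.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Ann. Statist.} {\bf 48}, 1981--2007.

Zhang, Y. and Zhang, Q. (2026). Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

\endgroup
\end{document}
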